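# Exact simulation of white Wishart distributions with truncated spectrum

Claude

*Autonomous unpublished manuscript*

We study the simulation of an $n\times n$ white Wishart matrix with at least $n$ degrees of freedom, conditioned on having all its eigenvalues in a given interval. More generally, we treat the Laguerre $\beta$-ensemble with shape $a\ge\beta/2$, for every $\beta>0$. For right or left truncation, an exact accept–reject algorithm returns a tridiagonal matrix with the required spectrum in $O(n)$ expected operations of real arithmetic, after a set-up of $O(n^{3/2}\log^4 n)$ operations. For truncation on both sides the costs are $O(n^{3/2}\log^2 n)$ and $O(n^{5/2}\log^6 n)$. The constants depend only on $\beta$, and not on the shape, the scale or the interval. The full matrix is thus simulated in $O(n^3)$ expected operations, however improbable the constraint. The tridiagonal bounds also hold for Gaussian $\beta$-ensembles confined to an interval.

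Keywords: accept–reject algorithm, minimum acceptance probability, truncated Wishart distribution, $\beta$-ensemble, hard wall

## 1. Introduction

Wishart matrices with bounded eigenvalues arise as posterior distributions in multivariate random effects models (see Everson and Morris, 2000). In random matrix theory they describe a Coulomb gas pressed against a hard wall (see Dean and Majumdar, 2006; Vivo *et al.*, 2007). When the wall cuts into the bulk of the spectrum, the probability of the constraint decays exponentially in the square of the dimension, so simulating until it holds is not practicable.

In dimension one these are the truncated gamma distributions. Philippe (1997) simulates them by accept–reject algorithms based on finite mixtures. Her criterion is the minimum acceptance probability over the parameters, which matters because the parameters change at each iteration of a Gibbs sampler. We show that this kind of uniform efficiency is attainable in every dimension.

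For an interval $J=(t_0,t_1)$ with $0\le t_0<t_1\le\infty$, we denote by $\mathscr{TL}_n(a,b,J)$ the law of $n$ unordered points with density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^n x_i^{a-1}e^{-bx_i}\,\mathbb I_{x_i\in J}.\tag{1}$$

The real white Wishart distribution with $\nu$ degrees of freedom corresponds to $\beta=1$, $a=(\nu-n+1)/2$, $b=1/2$. The complex one corresponds to $\beta=2$, $a=\nu-n+1$, $b=1$. In both cases $a\ge\beta/2$ means $\nu\ge n$.

We use the real arithmetic model of Devroye (1986). Arithmetic, comparisons, integer parts, elementary functions, table look-ups and uniform variates have unit cost. No special function is used. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive constants which depend only on $\beta$ and can be made explicit.

**Theorem 1.1** *Let $\beta>0$, $n\ge2$, $a\ge\beta/2$ and $b>0$. One can generate independent symmetric tridiagonal matrices whose spectrum has exactly the law $\mathscr{TL}_n(a,b,J)$, at the following costs.*

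*(i) If $J=(0,t)$ or $J=(t,\infty)$, the set-up takes $O(n^{3/2}\log^4n)$ operations and each matrix takes $O(n)$ expected operations.*

*(ii) For any $J$, the set-up takes $O(n^{5/2}\log^6n)$ operations and each matrix takes $O(n^{3/2}\log^2n)$ expected operations.*

The cost per matrix in (i) is of the order of the size of the output.

**Corollary 1.2** *Let $n\ge2$.*

*(i) A real or complex Wishart matrix $W$ with scale $\Sigma$ and $\nu\ge n$ degrees of freedom, conditioned on $t_0\Sigma<W<t_1\Sigma$, can be simulated exactly in $O(n^3)$ expected operations, set-up included, uniformly in $\nu,\Sigma,t_0,t_1$.*

*(ii) Replace the weight $x^{a-1}e^{-bx}$ in (1) by $e^{-x^2/2}$. Then the bounds of Theorem 1.1(i) hold for every half-line of $\mathbb R$, and those of Theorem 1.1(ii) for every interval.*

Our algorithms rest on the following lemma, which turns a draw from a discretized distribution into an exact draw. Let $\pi=G\,\mu_1\otimes\cdots\otimes\mu_N/Z$ be a probability on a product space, with $G>0$. Let $\hat\pi=G\,\hat\mu_1\otimes\cdots\otimes\hat\mu_N/\hat Z$, where the positive measures $\hat\mu_k$ have finite support. Write $L_k=\int G\,d\mu_k$ and $\hat L_k=\int G\,d\hat\mu_k$. These are functions of the coordinates other than $u_k$.

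**Lemma 1.3** *Suppose that $L_k\le\hat L_k$ everywhere, for every $k$. Then the algorithm*

1. `Generate` $u\sim\hat\pi$.
2. `For` $k=1,\dots,N$: `with probability` $1-L_k/\hat L_k$, `go back to Step 1; otherwise redraw` $u_k$ `from` $G\mu_k/L_k$. $\qquad[A_0]$
3. `Return` $u$.

*returns a variable with law $\pi$. Each pass succeeds with probability $Z/\hat Z$.*

The instrumental distribution is a finite mixture, indexed by the point drawn in Step 1. We show that $O(\sqrt n\log^2n)$ atoms per coordinate bring the acceptance probability close to 1, whatever the parameters.

Section 2 treats right and left truncation, and Section 3 treats truncation on both sides. Section 4 compares the algorithms with earlier methods. The proofs are in the Appendix.

## 2. Right and left truncated Wishart distributions

From now on $\theta=\beta/2$, $N=2n-1$ and $d_j=(n-j)\theta$. For $\zeta\in(0,\infty)^N$ and $\zeta_0=0$, let $T(\zeta)$ be the symmetric tridiagonal matrix with

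$$T_{jj}=\zeta_{2j-2}+\zeta_{2j-1},\qquad T_{j,j+1}=\sqrt{\zeta_{2j-1}\zeta_{2j}}.$$

Dumitriu and Edelman (2002) prove that its spectrum follows $\mathscr{TL}_n(a,b,(0,\infty))$ when the $\zeta_k$ are independent and

$$\zeta_{2j-1}\sim\mathscr Ga(a+d_j,b),\qquad \zeta_{2j}\sim\mathscr Ga(d_j,b).\tag{2}$$

Uniformly fast gamma generators produce this matrix in $O(n)$ expected operations. The signs of the pivots of $T-tI$ decide in $O(n)$ operations whether the spectrum lies on one side of $t$.

### 2.1. *Inactive endpoints*

Let $\varphi(x)=a\log x-bx$, and let $x_0$ be its maximizer on the closure of $J$. We call an endpoint $t\in(0,\infty)$ of $J$ *inactive* if

$$\varphi(t)\le\varphi(x_0)-C_0n\qquad\text{or}\qquad t\le n^{-C_0}x_0,$$

and *active* otherwise. The constant $C_0$ is fixed by the next lemma.

**Lemma 2.1** *If $C_0$ is large enough and $J'$ is obtained from $J$ by moving an inactive endpoint outwards, a draw from $\mathscr{TL}_n(a,b,J')$ lies in $J^n$ with probability at least $1/2$.*

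An inactive endpoint can therefore be moved to $0$ or $\infty$, at the price of two trials on average. This changes neither $x_0$ nor the status of the other endpoint.

In the rest of this section there is a single truncation point, and it is active. By scaling, it equals 1. We put $\sigma=1$ if $J=(0,1)$ and $\sigma=-1$ if $J=(1,\infty)$.

### 2.2. *A chain representation*

Let $\mathscr X=(0,1)$ if $\sigma=1$ and $\mathscr X=(0,\infty)$ if $\sigma=-1$. With $u_0=u_{N+1}=0$, put

$$\zeta_{2j-1}=(1-\sigma u_{2j-2})(1-\sigma u_{2j-1}),\qquad \zeta_{2j}=u_{2j-1}u_{2j}.\tag{3}$$

For $\sigma=1$ the $u_k$ are, up to a reflection, the canonical moments of the spectral measure (see Dette and Studden, 1997).

**Proposition 2.2** *The map (3) is a bijection from $\mathscr X^N$ onto $\{\zeta:\sigma(I-T(\zeta))>0\}$. Under (2) conditioned on this set, the density of $u$ is proportional to*

$$\exp\Big(-b\sum_{k<N}u_ku_{k+1}\Big)\prod_{k=1}^Nf_k(u_k),\qquad f_k(u)=u^{r_k-1}(1-\sigma u)^{s_k-1}e^{\sigma bu},\tag{4}$$

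*where $(r_{2j-1},s_{2j-1})=(d_j+1,\,a+d_j)$ and $(r_{2j},s_{2j})=(d_j,\,a+d_{j+1}+1)$.*

The constraint on the spectrum has become an interaction between neighbours. We apply Lemma 1.3 with $\mu_k=f_k\,du$. Up to a common factor, $L_k$ and $\hat L_k$ are then the Laplace transforms

$$L_k(\lambda)=\int e^{-\lambda u}f_k(u)\,du,\qquad\hat L_k(\lambda)=\int e^{-\lambda u}\,d\hat\mu_k(u),$$

evaluated at $\lambda=b(u_{k-1}+u_{k+1})\ge0$.

### 2.3. *The instrumental distribution*

We build $\hat\mu_k$ from Fejér's $m$-point quadrature rule. It has explicit nodes and positive weights, and is exact for polynomials of degree less than $m$ (see Davis and Rabinowitz, 1984).

**Lemma 2.3** *Let $F>0$ on $[x-4\delta,x+4\delta]$. Suppose that $\log F$ extends analytically to the disc $|z-x|\le4\delta$, and that $\delta^2|(\log F)''|\le B$ there. Then the error of Fejér's rule for $\int_{x-\delta}^{x+\delta}F$ is at most*

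$$4e^{16B}\,2^{-m}\int_{x-4\delta}^{x+4\delta}F.$$

The hypothesis is unchanged when $F$ is multiplied by $e^{-\lambda u}$. A single rule is therefore accurate for all values of the neighbours.

For $h\le1/20$, the *mesh of step $h$* on $(0,\infty)$ consists of the points $e^{jh}$, $j\in\mathbb Z$. On $(0,1)$ it consists of the points $e^{-jh}/2$ and $1-e^{-jh}/2$, $j\ge0$. A *panel* is an interval between consecutive mesh points. Its half-width $\delta$ is at most $h/2$ times the distance from its centre to the boundary. The panels enlarged four times stay in the domain and have bounded overlap.

**Proposition 2.4** *Let $\eta=n^{-4}$.*

*(i) For every $\lambda\ge0$, the density $e^{-\lambda u}f_k(u)/L_k(\lambda)$ can be simulated in $O(1)$ expected operations.*

*(ii) For every $\lambda\ge0$ and $m\ge1$, $L_k(\lambda)$ can be computed with relative error $2^{-m}$ in $O(nm^3)$ operations.*

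*(iii) For some $M=O(\sqrt n\log^2n)$, one can build in $O(NM)$ operations numbers $U_k$ and measures $\hat\mu_k$, with at most $M$ atoms in $[0,U_k]$, such that*

$$L_k(\lambda)\le\hat L_k(\lambda)\quad(\lambda\ge0),\qquad \hat L_k(\lambda)\le(1+\eta)\int_0^{U_k}e^{-\lambda u}f_k(u)\,du\quad(0\le\lambda\le\Lambda),\tag{5}$$

*where $\Lambda=2b\max_kU_k$.*

The distribution $\hat\pi$ is a Markov chain with at most $M$ states at each step. Its transition matrices need not be formed.

**Proposition 2.5** *After a set-up of $O(n^{3/2}\log^4n)$ operations, $\hat\pi$ can be simulated exactly in $O(n)$ expected operations.*

The resulting algorithm is

1. `Build the measures` $\hat\mu_k$ `and the tables of Proposition 2.5, once.`
2. `Generate` $u$ `by` $[A_0]$. $\qquad[A_1]$
3. `Return` $T(\zeta)$, `with` $\zeta$ `given by (3).`

**Proposition 2.6** *In $[A_1]$, each pass of $[A_0]$ succeeds with probability at least $1-2n^{-3}$ and takes $O(n)$ expected operations.*

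Together with Lemma 2.1 and Proposition 2.2, this gives Theorem 1.1(i).

## 3. Simulation of doubly truncated Wishart distributions

By Lemma 2.1 and Section 2, we may assume that both endpoints are active. We scale so that $J=(1,1+\gamma)$.

Let $s'_k$ be the value of $s_k$ for $a=1$. Take independent $p_k\sim\mathscr Be(r_k,s_k')$, put $p_0=0$ and $\zeta_k=(1-p_{k-1})p_k$, and let $Y=T(\zeta)$. The eigenvalue density of $Y$ is proportional to $\prod_{i<j}|x_i-x_j|^\beta$ on $(0,1)^n$ (Killip and Nenciu, 2004; see Gautier *et al.*, 2021, Theorem 2.3). Hence $I+\gamma Y$ has the required spectrum once the law of $p$ is weighted by

$$\det(I+\gamma Y)^{a-1}\exp(-b\gamma\operatorname{tr}Y).\tag{6}$$

The determinant couples all the $p_k$, but a second change of variables makes it local. Put

$$q_0=1,\qquad q_k=\frac{1-p_k}{1+\gamma q_{k-1}p_k},\qquad E_k=1+\gamma q_{k-1}q_k,\qquad y_k=\frac{\gamma q_{k-1}(1-q_k)}{E_k},\qquad y_0=0.$$

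**Proposition 3.1** *The map $p\mapsto q$ is a bijection of $(0,1)^N$, with inverse $p_k=(1-q_k)/E_k$. After weighting by (6), the density of $q$ is proportional to $e^{H}\prod_kq_k^{s'_k-1}(1-q_k)^{r_k-1}$, where $H=\sum_kH_k$ and*

$$H_k=s'_k\log(1+\gamma q_{k-1})-(r_k+s'_k)\log E_k+(a-1)\log(1+y_k)-b\,y_k(1+y_{k-1}).\tag{7}$$

Each $H_k$ depends only on $q_{k-2},q_{k-1},q_k$. We apply Lemma 1.3 on $[0,1]^N$, with $G=e^H$ and $\mu_k=q^{s'_k-1}(1-q)^{r_k-1}dq$.

**Proposition 3.2** *There are measures $\hat\mu_k$ with $O(\sqrt n\log^2n)$ atoms such that $L_k\le\hat L_k\le(1+n^{-4})L_k$ everywhere. After a set-up of $O(n^{5/2}\log^6n)$ operations, each pass of $[A_0]$ takes $O(n^{3/2}\log^2n)$ expected operations and succeeds with probability at least $1-2n^{-3}$.*

Theorem 1.1(ii) follows, with the algorithm

1. `Carry out the set-up of Proposition 3.2, once.`
2. `Generate` $q$ `by` $[A_0]$ `and compute` $p$. $\qquad[A_2]$
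3. `Return` $I+\gamma Y$.

## 4. Comparison with standard algorithms

The naive algorithm repeats (2) until the constraint holds. When $\nu/n$ is fixed and the right truncation point lies inside the limiting spectrum, the logarithm of the expected number of trials is of order $n^2$ (Vivo *et al.*, 2007). Everson and Morris (2000) improve the proposal by constraining diagonal elements in the triangular construction of the Wishart matrix. We know of no polynomial bound on the cost of their algorithm. The importance samplers of Jiang *et al.* (2017) concern the complementary events, in which one eigenvalue leaves the bulk.

For $\beta=2$ the law (1) is determinantal, and the algorithm of Hough *et al.* (2006) applies. It requires the orthogonal polynomials of the truncated weight and has at least cubic cost per draw (see Gautier *et al.*, 2021). For $\beta=1,4$, Edelman *et al.* (2026) give a Pfaffian analogue, which requires a kernel built from skew-orthogonal polynomials. Our algorithms apply to every $\beta$, their bounds include all numerical integration, and $[A_1]$ has linear cost per matrix. To our knowledge they are the first exact algorithms for (1) with a polynomial cost bound which is uniform in the parameters.

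Gautier *et al.* (2021) exploit the short-range dependence of the tridiagonal entries for polynomial potentials, through a Gibbs sampler whose output is approximate. Numerical recursions on a grid are classical for state space models (Kitagawa, 1987), and Chan (2026) obtains exact draws for such models by rejection from a tangent construction. We also use Walker's (1977) alias tables and the series method of Devroye (1986). The additions here are the correction in Lemma 1.3, the reduction of the truncated laws to the chains (4) and (7), and the bound on the number of atoms which does not involve $a$, $b$ or $J$.

There are two main limitations. First, the bounds on $W$ must be multiples of $\Sigma$, whereas Everson and Morris allow a general bound. Second, we count exact real operations; we have not studied rounding errors, optimized the constants or run numerical experiments. The fast Fourier transforms in Proposition 2.5 act on numbers of very different sizes. They can be replaced by sums of positive terms, which raises the set-up to $O(n^2\log^4n)$.

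## Appendix

**Proof of Lemma 1.3.** We claim that the law of $u$, restricted to the event that the pass survives the first $k$ tests, is

$$G\,\mu_1\otimes\cdots\otimes\mu_k\otimes\hat\mu_{k+1}\otimes\cdots\otimes\hat\mu_N/\hat Z.$$

This holds for $k=0$. Assume it for $k-1$. The coordinates other than $u_k$ have density $\hat L_k/\hat Z$ with respect to their product measure. The $k$th test changes this density to $L_k/\hat Z$, and the redraw multiplies it by $G\mu_k/L_k$. This proves the claim. For $k=N$ we obtain $(Z/\hat Z)\pi$. ∎

**Proof of Lemma 2.1.** Given $n-1$ of the points, the last has density proportional to $|P(x)|^\beta e^{\varphi(x)}/x$ on $J'$, where $P$ has degree $n-1$ and real roots. It suffices to show that this point falls beyond the endpoint $t$ with probability at most $1/(2n)$. If $t$ is the left endpoint, then $x_0>t$, so that $bx_0\le a$.

*First criterion.* Let $\Delta=\varphi(x_0)-\varphi$, and choose $x_1$ between $x_0$ and $t$ with $\Delta(x_1)=n$. Let $S$ be the interval between $x_0$ and $x_1$, and $\delta$ its length. For $x$ beyond $x_1$, put $K=|x-x_0|/\delta\ge1$. By convexity, $\Delta(x)\ge nK$.

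For every real $z$, the mean of $\log|y-z|$ over $y\in S$ is at least $\log\{c(\delta+|z-x_0|)\}$, whereas $|x-z|\le K(\delta+|z-x_0|)$. Summing over the roots and using Jensen's inequality, we get

$$|P(x)|^\beta\le(CK)^{\beta n}\,\delta^{-1}\int_S|P|^\beta .$$

Moreover $\beta n\log(CK)\le nK/2+Cn$. The conditional density at $x$ is thus at most

$$e^{Cn-\Delta(x)/2}\,\frac{\max(x_0,x_1)}{\delta x}.$$

Since $\Delta\ge C_0n$ beyond $t$, the probability is at most $e^{(C-C_0/4)n}$ times the integral beyond $x_1$ of $e^{-\Delta/4}\max(x_0,x_1)/(\delta x)$.

The part $x\ge x_0/2$ of this integral is at most $2\int_0^\infty e^{-K/4}dK$. The part $x<x_0/2$ occurs only on the left. There $x_0/\delta\le2K$, and $bx_0\le a$ gives $\Delta(x)\ge(a/4)\log(x_0/x)$. The integrand is then at most $2Ke^{-K/8}(x/x_0)^{\theta/32}/x$, whose integral is at most $C$. The result follows for large $C_0$.

*Second criterion.* Let $\|P\|$ be the maximum of $|P|$ on $[0,x_0]$. Markov's inequality for polynomials gives $|P'|\le2n^2\|P\|/x_0$ on this interval. Hence $|P|\ge\|P\|/2$ on a subinterval of length $x_0/(4n^2)$. The right half of this subinterval lies in $[x_0/(8n^2),x_0]$, which is contained in the closure of $J$ when $C_0\ge5$. Also $e^{-a}\le e^{-bx}\le1$ on $[0,x_0]$. The probability is therefore at most

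$$\frac{\|P\|^\beta\,t^a/a}{(\|P\|/2)^\beta\,e^{-a}\,\{x_0/(8n^2)\}^a/(8n^2)}\le Cn^2\,(8e\,n^{2-C_0})^a .$$

As $a\ge\theta$ and $n\ge2$, this is at most $1/(2n)$ for large $C_0$. ∎

**Proof of Proposition 2.2.** The matrix $\sigma(I-T)$ is positive definite if and only if its pivots are positive. These are

$$D_1=\sigma(1-\zeta_1),\qquad D_{j+1}=\sigma(1-\zeta_{2j}-\zeta_{2j+1})-\zeta_{2j-1}\zeta_{2j}/D_j .$$

Substituting (3), we find by induction

$$D_j=\sigma(1-\sigma u_{2j-2}-\zeta_{2j-1})=u_{2j-1}(1-\sigma u_{2j-2}).$$

Thus $u\in\mathscr X^N$ gives positive pivots.

Conversely, suppose that the pivots are positive, and solve (3) recursively. The first expression for $D_j$ uses only $u_1,\dots,u_{2j-2}$, and $D_j>0$ forces $1-\sigma u_{2j-2}>0$. Then $u_{2j-1}$ is determined and $1-\sigma u_{2j-1}>0$. The second expression gives $u_{2j-1}>0$, and hence $u_{2j}>0$.

The Jacobian matrix is triangular, and its determinant has absolute value $\prod_{j\le n}(1-\sigma u_{2j-2})\prod_{j<n}u_{2j-1}$. Finally,

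$$\sum_k\zeta_k=n-\sigma\sum_ku_k+\sum_{k<N}u_ku_{k+1}.$$

Inserting these expressions in the density of (2) gives (4). ∎

**Proof of Lemma 2.3.** Take $x=0$ and $\delta=1$. Then $F(z)=F(0)e^{\alpha z+g(z)}$, with $\alpha$ real and $|g|\le8B$ on $|z|\le4$. On $|z|=2$ we have $|F|\le K:=F(0)e^{2|\alpha|+8B}$. By Cauchy's estimates, the Taylor polynomial of degree $m-1$ differs from $F$ by at most $2K2^{-m}$ on $[-1,1]$. The weights are positive and sum to 2, so the error is at most $8K2^{-m}$. Integrating over $[2,4]$ or $[-4,-2]$, according to the sign of $\alpha$, gives $\int_{-4}^4F\ge2Ke^{-16B}$. ∎

**Proof of Proposition 2.4.** Fix $k$, write $(r,s)=(r_k,s_k)$, and consider

$$F(u)=u^{r-1}(1-\sigma u)^{s-1}e^{-\tau u},\qquad\tau\ge-\sigma b.$$

The numbers $r$, $s$ and $r+s-1$ are at least $\min(\theta,1)$. Also $r\le Cn$ and $a\le s\le a+Cn$.

For $v\in\mathbb R$, let $w=e^v/(1+e^v)$. Put $u=w$ if $\sigma=1$ and $u=e^v$ if $\sigma=-1$, so that $u\le e^v$. Write $F(u)\,du=e^{\psi(v)}dv$.

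*Step 1: the shape of $\psi$.* We have

$$\psi'=\begin{cases}r(1-w)-sw-\tau w(1-w)&\text{if }\sigma=1,\\ r+(s-1)w-\tau e^v&\text{if }\sigma=-1.\end{cases}$$

This function changes sign, and a zero $v_*$ is found by solving a quadratic equation. Put $z=v-v_*$ and $w_*=w(v_*)$. Eliminating $\tau$ gives $\psi'=-\tanh(z/2)K(z)$, where

$$K(z)=\begin{cases}\big\{w(1-w_*)+(1-w)w_*\big\}\Big\{\dfrac{r(1-w)}{w_*}+\dfrac{sw}{1-w_*}\Big\}&\text{if }\sigma=1,\\[2mm] (1+e^z)\big\{r+(s-1)w_*w\big\}&\text{if }\sigma=-1.\end{cases}$$

In the first case $K\ge r(1-w)^2+sw^2$. In the second, the last factor is at least $\min(r,r+s-1)$ and is within 1 of $r+sw_*w$. It is thus comparable with $r+sw_*w$, and moreover $(1+e^z)w_*\ge w$. In both cases $K\ge c(1+sw^2)$. Hence $v_*$ is the unique mode of $\psi$, and

$$|\psi'|\ge c_1(1+sw^2)\qquad\text{for }|z|\ge1.\tag{8}$$

For $|z|\le1$, the numbers $w$ and $1-w$ are within a factor $e$ of $w_*$ and $1-w_*$. Therefore $K(z)\asymp\kappa:=K(0)\ge c$ on this interval.

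It follows that $e^{\psi(v)-\psi(v_*)}$ lies between $e^{-C\kappa z^2}$ and $e^{-c\kappa z^2}$ for $|z|\le1$, and below $e^{-c\kappa-c_1(|z|-1)}$ for $|z|>1$. This gives an envelope made of one normal and two exponential components. Its mass is $O(\kappa^{-1/2})$, and the mass of the target is at least $c\kappa^{-1/2}$. Taking $\tau=\lambda-\sigma b$ proves (i).

*Step 2: the position of the mode.* We first show that activity of the endpoint implies

$$\sigma(b-a)\le C\sqrt{n(a+n)},\qquad\text{and}\qquad b\ge an^{-C_0}\ \text{ if }\sigma=-1.\tag{9}$$

If $x_0=1$, then $\sigma(b-a)\le0$ and both claims hold. Otherwise $x_0=a/b$, and

$$C_0n\ge\varphi(x_0)-\varphi(1)=\int_a^b\frac{y-a}{y}\,dy\ge\frac{(b-a)^2}{2\max(a,b)}.$$

This gives the first claim. The second is the inequality $1>n^{-C_0}x_0$.

Take $\tau=-\sigma b$. For either sign, $\psi'(v_*)=0$ implies

$$sw_*^2\le r+\{\sigma(b-s)\}_+\,w_*\le Cn+C\sqrt{n\,sw_*^2}.$$

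Thus $sw_*^2\le Cn$. This remains true for larger $\tau$, because $v_*$ decreases with $\tau$.

Still with $\tau=-\sigma b$, we have

$$be^{2v_*}\le n^C.\tag{10}$$

Indeed, if $\sigma=1$, then $b\le Cns$ by (9), and $e^{v_*}=(r+bw_*)/s\le Cn^{3/2}s^{-1/2}$. If $\sigma=-1$, then $be^{v_*}\le r+sw_*\le C(n+\sqrt{ns})$. Hence $be^{2v_*}\le Cn^2a/b$, and (9) applies.

*Step 3: the quadrature.* Let $m\ge1$, $\Lambda\ge0$ and $\tau\ge-\sigma b$ be arbitrary. Use the mesh of step $h=1/(20\sqrt{n+m})$. In the coordinate $v$, its panels have lengths between $h$ and $2h$.

Let $v_+$ be the first mesh point above $v_*+2$ such that $\psi(v_+)\le\psi(v_*+2)-m$, and put $U=u(v_+)$. Note that $U$ does not depend on $\Lambda$. By (8), the integral of $c_1(1+sw^2)$ from $v_*+2$ to the preceding mesh point is at most $m$. Since $w$ is increasing and $w(v+1)\le e\,w(v)$, we obtain

$$v_+-v_*\le Cm,\qquad s\,w(v_+)^2\le C(n+m).\tag{11}$$

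Let $v_0=-1-\log(e^{-v_*}+\Lambda)$, and let $v_-$ be the last mesh point below $v_0-1-m/c_1$. By (8), the numbers $\omega_\pm=e^{\psi(v_\pm)}/c_1$ bound the masses of $F$ above $v_+$ and below $v_-$.

Write $L(\lambda)=\int e^{-\lambda u}F$ and $L^\circ(\lambda)=\int_0^Ue^{-\lambda u}F$. Then

$$\omega_+e^{-\lambda U}\le Ce^{-m}L^\circ(\lambda)\quad(\lambda\ge0),\qquad\omega_-\le Ce^{-m}L^\circ(\lambda)\quad(0\le\lambda\le\Lambda).\tag{12}$$

For the first bound, restrict the integral $L^\circ$ to $v\in[v_*+1,v_*+2]$, where $\psi\ge\psi(v_+)+m$. For the second, restrict it to $v\in[v_0-1,v_0]$, where $\Lambda u\le1$ and $\psi\ge\psi(v_-)+m$. The first bound also gives $L\le(1+Ce^{-m})L^\circ$.

Now $(\log F)''=-(r-1)/u^2-(s-1)/(1-\sigma u)^2$. On the disc attached to a panel below $U$, (11) yields

$$\delta^2|(\log F)''|\le Ch^2\{r+1+s\,w(v_+)^2\}\le C.$$

Let $Q(\lambda)$ be the sum of Fejér's rules for $e^{-\lambda u}F(u)$ over the panels between $u(v_-)$ and $U$. By Lemma 2.3 and the bounded overlap, its error is at most $C2^{-m}L(\lambda)$, for every $\lambda\ge0$. The function

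$$\tilde L(\lambda)=Q(\lambda)+\omega_-+\omega_+e^{-\lambda U}$$

is the Laplace transform of a positive measure with finite support in $[0,U]$. Each tail has been replaced by a larger mass at its left end, which can only increase the transform. With (12), we conclude that

$$\tilde L\ge(1-C2^{-m})L\ \text{ on }[0,\infty),\qquad\tilde L\le(1+C2^{-m})L^\circ\ \text{ on }[0,\Lambda].\tag{13}$$

The number of panels is $O\big(\sqrt{n+m}\,\{m+\log(1+\Lambda e^{v_*})\}\big)$.

*Step 4: conclusion.* For (ii), take $\tau=\lambda-\sigma b$ and $\Lambda=0$, increase $m$ by a constant, and compute $\tilde L(0)$.

For (iii), take $\tau=-\sigma b$ and $m=\lceil C\log n\rceil$ with $C$ large. Compute all the $U_k$, and then $\Lambda$. By (10) and (11), $U_k\le n^Cb^{-1/2}$ for every $k$, so that $\Lambda e^{v_*}\le n^C$. There are thus $O(\sqrt n\log n)$ panels, each with $m$ nodes. Dividing the measure by the factor $1-C2^{-m}$ of (13) gives (5). ∎

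**Proof of Proposition 2.5.** Put $g_N=1$. For each atom $x$ of $\hat\mu_{k-1}$, with $x=0$ when $k=1$, put

$$g_{k-1}(x)=\sum_ye^{-bxy}g_k(y)\hat\mu_k(y),\qquad\pi_x(y)=\frac{e^{-bxy}g_k(y)\hat\mu_k(y)}{g_{k-1}(x)}.$$

The $\pi_x$ are the transition probabilities of $\hat\pi$ at step $k$.

*Computation of $g_{k-1}$.* Apart from $0$ and $U_k$, the atoms of $\hat\mu_k$ form at most $2m$ families of the form $\xi e^{jh}$ or $1-\xi e^{jh}$, where $j$ runs over $O(\sqrt n\log n)$ consecutive integers. Between two families, $e^{-bxy}$ is the product of a function of $x$, a function of $y$ and $\exp(\pm b\xi\xi'e^{(j+j')h})$. The corresponding sum is a convolution, and the fast Fourier transform computes it in $O(\sqrt n\log^2n)$ operations. There are $O(\log^2n)$ pairs of families, so each step costs $O(\sqrt n\log^4n)$.

*Tables.* The function $\ell=\log g_{k-1}$ is convex. Define the *gap* between two atoms as the largest excess of the chord of $\ell$ over $\ell$, at the atoms between them. It increases with the interval. Choose *anchors* $x_1<x_2<\cdots$ as follows: $x_1$ is the smallest atom, and $x_{i+1}$ is the largest atom whose gap with $x_i$ is at most 1. Doubling and bisection find them all in $O(M\log M)$ operations.

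Fix $y$. The function $x\mapsto\log\pi_x(y)$ is concave, non-positive and equal to $-\ell$ plus an affine function. The gap between $x_i$ and $x_{i+2}$ exceeds 1. Hence this function changes by more than 1 on each interval $[x_i,x_{i+2}]$ on which it is monotone. It follows that $\pi_{x_i}(y)\ge M^{-2}$ for only $O(\log M)$ consecutive anchors, which are located by bisection.

For each anchor, build an alias table (Walker, 1977) containing the $y$ with $\pi_{x_i}(y)\ge M^{-2}$, and one further entry for all the other $y$. This takes $O(M\log M)$ operations in all. The further entry has probability at most $1/M$ and is resolved by a search of cost $O(M)$. Thus $\pi_{x_i}$ is simulated in $O(1)$ expected operations.

*Transitions.* Let $x=\rho x_i+(1-\rho)x_{i+1}$ be an atom, with $0\le\rho\le1$. The definition of the anchors gives

$$\pi_x\le e\,\pi_{x_i}^{\rho}\pi_{x_{i+1}}^{1-\rho}\le e\,\{\rho\,\pi_{x_i}+(1-\rho)\pi_{x_{i+1}}\}.$$

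The accept–reject algorithm based on this two-component mixture has acceptance probability $1/e$. ∎

**Proof of Proposition 2.6.** In the integral defining $\hat Z$, replace the $\hat\mu_k$ one at a time by the restrictions of the $\mu_k$ to $[0,U_k]$. Throughout this process $\lambda\le\Lambda$, so (5) gives $\hat Z\le(1+\eta)^NZ$. The success probability is therefore at least $1-N\eta\ge1-2n^{-3}$.

By Propositions 2.4(i) and 2.5, only the cost of the tests remains to be bounded. To carry out the $k$th test, draw $V\sim\mathscr U_{[0,1]}$, and continue the pass if $V\le L_k(\lambda)/\hat L_k(\lambda)$. If $\lambda\le\Lambda$ and $V\le1/(1+\eta)$, this holds by (5) and nothing is computed. Otherwise, compute $\hat L_k(\lambda)$ in $O(M)=O(n)$ operations. Then compute $L_k(\lambda)$ with relative errors $2^{-m}$, $m=1,2,\dots$, until the comparison is decided.

Stage $m$ is reached only if $V$ is within $C2^{-m}$ of the ratio. By Proposition 2.4(ii), the expected cost of a test is therefore always $O(n)$. For $\lambda\le\Lambda$ it is at most

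$$C+Cn\sum_{m\ge1}m^3\min(\eta,2^{-m})=O(1).$$

The case $\lambda>\Lambda$ arises only after some redrawn coordinate has exceeded its bound $U_k$. Until this happens, (5) shows that each redraw does so with probability at most $\eta$. This case thus adds $O(N\eta\cdot Nn)=O(1)$ to the expected cost of a pass. ∎

**Proof of Proposition 3.1.** For fixed $q_{k-1}$, the map $p_k\mapsto q_k$ is a decreasing bijection of $(0,1)$. Direct calculation gives

$$p_k=\frac{1-q_k}{E_k},\qquad1-p_k=\frac{q_k(1+\gamma q_{k-1})}{E_k},\qquad\Big|\frac{\partial p_k}{\partial q_k}\Big|=\frac{1+\gamma q_{k-1}}{E_k^2}.$$

The beta densities and the triangular Jacobian then produce the factors $q_k^{s'_k-1}(1-q_k)^{r_k-1}$ and the first two terms of (7).

Next, $y_k=\gamma q_{k-1}p_k$ and $q_{k-1}(1+y_{k-1})=1-p_{k-1}$. Hence $y_k(1+y_{k-1})=\gamma\zeta_k$, and $\gamma\operatorname{tr}Y=\sum_ky_k(1+y_{k-1})$. The pivots of $I+\gamma Y$ satisfy

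$$D_1=1+y_1,\qquad D_{j+1}=1+\gamma\zeta_{2j}+\gamma\zeta_{2j+1}-\gamma^2\zeta_{2j-1}\zeta_{2j}/D_j.$$

By induction $D_j=(1+y_{2j-2})(1+y_{2j-1})$. Thus $\det(I+\gamma Y)=\prod_k(1+y_k)$, and (6) gives the last two terms of (7). ∎

**Proof of Proposition 3.2.**

*Step 1: the parameters.* Both endpoints are active and $\varphi$ is concave, so $\varphi$ oscillates by at most $C_0n$ on $J$. Its second and first differences give

$$a\log\Big(1+\frac{\gamma^2}{4+4\gamma}\Big)\le2C_0n,\qquad|b\gamma-a\log(1+\gamma)|\le C_0n.$$

Consequently

$$a+b\gamma\le Cn\ \text{ if }\gamma\ge1/4,\qquad(a+b)\gamma^2+|a-b|\gamma\le Cn\ \text{ if }\gamma<1/4.\tag{14}$$

Activity of the left endpoint gives $x_0\le n^{C_0}$. If $x_0<t_1$, then $bx_0\ge a$, and

$$C_0n\ge\varphi(x_0)-\varphi(t_1)\ge\theta\{t_1/x_0-1-\log(t_1/x_0)\}.$$

Hence $t_1\le Cnx_0$ in all cases, and $\gamma\le n^C$.

*Step 2: regularity of $H$.* Fix all coordinates but one in $[0,1]$. At most three terms $H_k$ depend on the remaining coordinate $q$. Let $q$ range over the complex disc of centre $q^\circ\in(0,1)$ and radius $\min(q^\circ,1-q^\circ)/4$. Each of the factors $q$, $1-q$, $1+\gamma q$ and $E_k$ has relative variation at most $1/4$. Since $1+y_k=(1+\gamma q_{k-1})/E_k$, all the logarithms in (7) are analytic and vary by $O(1)$. At real points $y_k$ and $y_k(1+y_{k-1})$ lie in $[0,\gamma]$. On the disc, therefore, $|y_k|\le2\gamma$ and $|y_k(1+y_{k-1})|\le3\gamma$.

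The first two terms of (7) thus vary by $O(n)$. If $\gamma\ge1/4$, so do the last two, by (14). If $\gamma<1/4$, write their sum as

$$(a-1)\{\log(1+y_k)-y_k\}+(a-1-b)y_k-b\,y_ky_{k-1},\tag{15}$$

which is $O(n)$ by (14). In both cases $H$ varies by $O(n)$ on the disc. On the concentric disc of half the radius, Cauchy's estimate gives

$$|H''|\le Cn/\min(q^\circ,1-q^\circ)^2.\tag{16}$$

For real $q\in[0,1]$, the $y_k$ and their derivatives are at most $\gamma(1+\gamma)$ in absolute value. Differentiating (7), and using the form (15) when $\gamma<1/4$, we also get $|H'|\le n^C$ on $[0,1]$.

*Step 3: the quadrature.* Use the mesh of step $1/(20\sqrt n)$ on $(0,1)$. Let $\rho$ be the largest mesh point below $2^{-m}n^{-C}$, with $C$ large. By (16), Lemma 2.3 applies with $B=O(1)$ to $e^Hq^{s'_k-1}(1-q)^{r_k-1}$ on every panel of $[\rho,1-\rho]$.

On $[0,\rho]$ this integrand equals $e^{H(0)}q^{s'_k-1}\{1+O(2^{-m})\}$, by the bound on $H'$. We therefore replace $\mu_k$ on this interval by an atom of mass $\rho^{s'_k}/s'_k$ at 0. Likewise, we replace it on $[1-\rho,1]$ by an atom of mass $\rho^{r_k}/r_k$ at 1.

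The resulting rule does not depend on the other coordinates. It has $O(m\sqrt n\,(m+\log n))$ nodes and gives $L_k$ with relative error $C2^{-m}$. Taking $m=\lceil C\log n\rceil$ and rescaling yields $\hat\mu_k$, with $M=O(\sqrt n\log^2n)$ atoms. Replacing the $\hat\mu_k$ by the $\mu_k$ one at a time gives $\hat Z\le(1+n^{-4})^NZ$, and hence the success probability.

*Step 4: the cost.* The distribution $\hat\pi$ is a Markov chain of order two. Its backward recursion costs $O(NM^3)$ operations, and a draw then costs $O(NM)$.

On each panel, the conditional density of $q_k$ is within a constant factor of the exponential of the tangent to its logarithm at the centre. On the two end intervals it is within a constant factor of a power. It is thus simulated by rejection in $O(M)$ expected operations. The tests are carried out as in Proposition 2.6, using Step 3 with increasing $m$, and each costs $O(1)$ on average. ∎

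**Proof of Corollary 1.2.** (i) For $\Sigma=I$, the conditioned law is invariant under orthogonal or unitary conjugation. It is therefore the law of $QTQ^*$, where $T$ is given by Theorem 1.1 and $Q$ is an independent Haar matrix. Generating $Q$, forming the product and conjugating by a Cholesky factor of $\Sigma$ take $O(n^3)$ operations. Both set-up costs are $O(n^3)$.

(ii) The case $J=\mathbb R$ is the Hermite model of Dumitriu and Edelman (2002). Otherwise we may assume by symmetry that $t_0$ is finite. In the variable $y=x-t_0\ge0$, the weight is proportional to $g(y)=e^{-t_0y-y^2/2}$. With $C$ large, put

$$\bar y=C(n+|t_0|),\qquad R=n\bar y^3,\qquad g_R(y)=(1+y/R)^{R^2}e^{-(R+t_0)y}.$$

The Taylor bounds for the logarithm give $e^{-y^3/(3R)}\le g/g_R\le1$.

In the variable $1+y/R$, the ensemble with weight $g_R$ is $\mathscr{TL}_n(a,b,J')$, where

$$a=R^2+1,\qquad b=R(R+t_0),\qquad J'=\big(1,\,1+(t_1-t_0)/R\big).$$

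Generate $T$ by Theorem 1.1, whose bounds do not depend on $R$. Let $y_1,\dots,y_n$ be the eigenvalues of $R(T-I)$. Accept with probability $\prod_ig(y_i)/g_R(y_i)$, and return $t_0I+R(T-I)$. The product depends only on $\det T$, $\operatorname{tr}T$ and $\operatorname{tr}T^2$, so it costs $O(n)$ operations.

Finally,

$$\varphi(1+\bar y/R)-\varphi(1)\le|t_0|\bar y-\bar y^2/2+2\le-C_0n.$$

Either $t_1-t_0\le\bar y$, or Lemma 2.1 applies to $(1,1+\bar y/R)\subset J'$. In both cases all the $y_i$ are at most $\bar y$ with probability at least $1/2$. The acceptance probability is therefore at least $e^{-1/3}/2$. ∎
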